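# The Price of a Fixed Schedule in Constraint Propagation: Nearly Tight Monotone Bounds for Path Consistency and $k$-Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over domains of fixed size, a worklist algorithm enforces $k$-consistency on $n$ variables with $O(n^k)$ revisions. A schedule that depends only on $n$ can do so by repeating all revisions $O(n^{k-1})$ times. We prove that no monotone method with such a schedule does essentially better, whatever auxiliary data it keeps.

Fix $k\ge3$. Consider a monotone circuit that reads a binary constraint satisfaction problem over three values, reports failure whenever $k$-consistency does, and never reports failure for a solvable problem. We show that it has $\Omega((n/\log^6 n)^{2k-1})$ gates. For path consistency this is $n^5$ up to a polylogarithmic factor, the cost of the `PC-1` algorithm. If the circuit has polynomial size, then its depth is $\Omega((n/\log^5 n)^{k-1})$. Both exponents of $n$ are optimal, and both bounds fail for two values.

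## 1. Introduction

### 1.1 Motivation

A constraint propagation algorithm computes the least common fixpoint of a set of monotonic functions. Apt [2000] distinguishes two ways of doing so. A **while** loop, as in `AC-3` and `PC-2`, watches which data have changed and schedules functions accordingly. A **for** loop applies the functions in an order fixed beforehand. He shows that a single pass suffices for closures that semi-commute, which accounts for the directional algorithms `DAC` and `DPC`. He closes by asking whether such properties can be used to improve existing algorithms.

A natural test case is full path consistency. Over domains of fixed size `PC-2` performs $O(n^3)$ revisions. The standard fixed schedule, that of `PC-1`, repeats all revisions $O(n^2)$ times and costs $O(n^5)$ [Mackworth 1977; Mackworth and Freuder 1985]. For $k$-consistency [Freuder 1978; Cooper 1989] the two costs are $O(n^k)$ and $O(n^{2k-1})$.

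One might hope to close this gap. Montanari [1974] observed that one well-ordered pass achieves path consistency when composition distributes over intersection. Moreover, a **for** loop is free to use new functions on auxiliary data, and these could semi-commute where the original ones do not.

We show that the gap cannot be closed. We model **for** loops by monotone circuits whose inputs say which values and pairs of values are forbidden in a constraint satisfaction problem (CSP). Such a circuit is a *$k$-refuter* if it outputs 1 whenever $k$-consistency detects a failure, and 0 whenever the CSP has a solution. For each fixed $k\ge 3$ and for domains with three values we prove two results.

- Every $k$-refuter has size $\Omega((n/\log^6n)^{2k-1})$.
- Every $k$-refuter of size $S$ has depth $\Omega\big((n/(\log^4S\,\log n))^{k-1}\big)$.

Plain repetition has size $O(n^{2k-1})$ and depth $O(n^{k-1}\log n)$. So up to polylogarithmic factors it has the least possible size, and the least possible depth among refuters of polynomial size. The results concern monotone computation and the dependence on $n$. They do not bound the running time of arbitrary programs.

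The closest earlier results in constraint propagation count rounds. Ladkin and Maddux [1994] showed that path consistency can need quadratically many parallel rounds. Berkholz [2014] proved the tight bound $\Theta((nd)^{k-1})$ for $k$-consistency with $d$ values. These bounds concern the standard revision rules and do not address auxiliary data or stronger inference. Likewise, Eppstein [2023] bounded the length of fixed schedules of the standard shortest path relaxations.

In circuit complexity, the approximation method of Razborov [1985] and the lifting theorems of Garg et al. [2018] and Lovett et al. [2022] relate monotone circuits to local reasoning. They yield bounds of the form $n^{\Omega(k)}$. We know of no published bound that exceeds $n^k$, the cost of one pass.

Monotone functions whose small circuits are deeper than the number of inputs were found by Göös et al. [2025] and by de Rezende et al. [2025]. In the first work, restricting the depth raises the size from quasipolynomial to exponential. In the second, it raises the size from one polynomial to a larger one. Our depth bound shows that $k$-consistency itself exhibits a rise from polynomial to exponential.

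### 1.2 Example

Place two tokens on circular tracks with 3 and 5 sites, and move them together, one site per step. Each step carries a label, which must be the same for both tokens. The labels are divided into two classes, and token $i$ may not complete a lap with a label of class $i$. The first 14 steps can be made. The 15th cannot, because both tokens then complete a lap.

Path consistency finds this contradiction by reasoning about pairs of sites. Although there are only 8 sites, it passes through 15 pairs. With $k-1$ tracks of coprime lengths close to $q$, the argument has about $q^{k-1}$ steps.

The labels prevent shortcuts. An argument that moves one token far ahead must remember all the labels used, or it loses the connection with the other tokens. So every step involves $k$ sites: the $k-1$ occupied ones and one that is being entered. If the sites are renamed at random, then a fixed schedule needs almost a full pass before it meets the right $k$ sites. The product of the two costs is $q^{2k-1}$.

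### 1.3 Plan of the Paper

Section 2 defines refuters and gives the upper bounds. Section 3 shows that every small monotone circuit that is sound reasons locally on a large set of variables. Section 4 turns the example into a CSP and analyzes local reasoning about it. These two independent parts are combined in Section 5 to bound depth, and in Section 6 to bound size. Section 7 concludes. One counting lemma is proved in the Appendix.

## 2. Local Consistency and For Loops

Throughout, $k\ge3$ is fixed and $r:=k-1$. Implied constants may depend on $k$, and logarithms are to base 2.

Let $X$ be a set of $n\ge k$ variables, each with the domain $\{0,1,*\}$. An *assignment* is a partial function from $X$ to this domain, and its *size* is the number of variables it assigns. Assignments are *compatible* if their union is an assignment. A *nogood* is an assignment of size one or two. We identify a binary CSP with its set $\mathcal P$ of nogoods. A *solution* is a total assignment that contains no element of $\mathcal P$.

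**Definition 2.1.** Let $Y\subseteq X$ with $|Y|\le k-1$, and let $y\in X\setminus Y$. For a set $Z$ of assignments of size at most $k-1$, put

$$f_{Y,y}(Z):=Z\cup\{\alpha \mid \operatorname{dom}\alpha=Y \text{ and every extension of $\alpha$ to $y$ contains an element of } Z\}.$$

We say that *$k$-consistency refutes* $\mathcal P$ if the least common fixpoint of these functions above $\mathcal P$ contains the empty assignment. □

These functions are inflationary, monotonic and idempotent. A refuted CSP has no solution.

For $k=3$, absorb the unary nogoods into the binary constraints. Then $\mathcal P$ is refuted exactly when path consistency empties some constraint. Indeed, every pair removed by path consistency lies in the fixpoint. If no constraint is emptied, then the removed pairs and the values occurring in no remaining pair form a common fixpoint.

**Definition 2.2.** A *circuit* is a sequence of gates. Each gate is either an input, which tests whether a given nogood belongs to $\mathcal P$, or the conjunction or disjunction of two earlier gates, its *children*. The last gate is the output. The *size* is the number of gates, and the *depth* is the largest number of non-input gates on a path.

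- A circuit is *sound* if it outputs 0 on every CSP that has a solution.
- A *$k$-refuter* is a sound circuit that outputs 1 on every CSP refuted by $k$-consistency. □

A refuter may thus use any sound inference, however much stronger than $k$-consistency. The next observation connects circuits with loops on compound domains.

**Note 2.3 (For Loops).** *Consider a Cartesian product of partial orderings of bounded size. Suppose that the initial value of each component depends monotonically on boundedly many nogoods. Apply a fixed sequence of $\ell$ monotonic functions, each reading and writing boundedly many components, and then a monotonic test to one component. If the result is not constant, it is computed by a circuit of size $O(\ell+1)$.*

*Proof.* Represent the value $e$ of a component by the truth values of the statements $a\sqsubseteq e$. Each such statement about the result of a monotonic function is a disjunction of conjunctions of such statements about its arguments. This takes boundedly many gates per function. Constant gates can be eliminated. □

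**Note 2.4 (Upper Bounds).**

1. *A* **while** *loop computes the fixpoint of Definition 2.1 with $O(n^k)$ function applications.*
2. *There is a $k$-refuter of size $O(n^{2k-1})$ and depth $O(n^{k-1}\log n)$.*
3. *Over two values, unsolvability is computed by a circuit of size $O(n^3)$, and also by one of polynomial size and depth $O(\log^2n)$.*

*Proof.* (1) When $\alpha$ is added, reschedule the $O(n^{k-|\alpha|})$ functions $f_{Y,y}$ with $\operatorname{dom}\alpha\subseteq Y\cup\{y\}$. There are $O(n^j)$ assignments of size $j$, and each is added at most once.

(2) A *round* applies all the functions to the current set and takes the union of the results. It has size $O(n^k)$ and depth $O(\log n)$. The fixpoint is reached after $O(n^{k-1})$ rounds.

(3) The CSP is a 2-CNF formula. It is unsolvable exactly when some literal and its negation reach each other in the implication graph. Use Warshall's algorithm or repeated squaring. □

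## 3. From Circuits to Decision Trees

A *decision tree over* $R\subseteq X$ queries variables of $R$ and branches on their three values. We identify each leaf with the assignment leading to it. Each leaf is marked as *accepting* or *rejecting*.

We shall attach a tree to every gate. For a non-input gate $g$, let $W(g)$ be the set of variables queried anywhere in the trees of $g$ and of its children. For an input, put $W(g):=\emptyset$.

The following result is a variant of the lifting theorems cited in Section 1. Its proof uses a closure step in the manner of Razborov [1985] and trees built as in the switching lemma of Håstad [1986]. We need two particular features: the trees do not depend on the CSP, and the sets $W(g)$ are small on average.

**Theorem 3.1 (Locality).** *There is a constant $A$ with the following property. Let $K\ge1$ be an integer, take a sound circuit of size $S\le2^K$, and let $N$ be an integer with $1\le N\le n/(AK\log n)$. Then there are a set $R$ of $N$ variables and, for each gate, a decision tree over $R$ of height less than $K$, such that:*

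1. *the empty assignment is a rejecting leaf of the output;*
2. *if an input tests a nogood $\nu$ on variables of $R$, then each of its rejecting leaves contains $\nu$;*
3. *a rejecting leaf of $g'\vee g''$ is compatible with no accepting leaf of $g'$ or of $g''$;*
4. *a rejecting leaf of $g'\wedge g''$, an accepting leaf of $g'$ and an accepting leaf of $g''$ are never jointly compatible;*
5. $\sum_g|W(g)|^k\le2\cdot3^kS$.

We first need some preparation. For a total assignment $\omega$, let $g(\omega)$ be the value of the gate $g$ on the CSP consisting of all nogoods not contained in $\omega$. This CSP has the solution $\omega$, so the output has the value 0 for every $\omega$.

Use the uniform measure on total assignments, and put $\eta:=2^{-K}(12n)^{-3K}$. Start with the set $B$ of all total assignments. As long as there are a gate $g$ and an assignment $\sigma$ of size at most $3K$ for which

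$$\{\omega\in B\mid \sigma\subseteq\omega,\ g(\omega)=0\}\tag{1}$$

is nonempty and has measure less than $\eta$, remove this set from $B$.

Each pair $(g,\sigma)$ is used at most once. The measure removed is therefore less than $S(4n)^{3K}\eta\le3^{-3K}$. So every assignment of size at most $3K$ extends to an element of the final set $B$.

**Definition 3.2.**

- A *certificate* of $g$ is an assignment $\sigma$ of size at most $3K$ for which the set (1) is empty.
- Let $\rho$ be an assignment of size less than $K$ that is not a certificate of $g$. A *completion* of $\rho$ for $g$ is an inclusion-minimal assignment $\tau$ of size at most $2K$, on variables outside $\operatorname{dom}\rho$, such that $\rho\cup\tau$ is a certificate of $g$. □

**Lemma 3.3 (Completion).** *There is $L=O(K\log n)$ such that for all $g$, $\rho$ and $j$ there are at most $L^j$ completions of $\rho$ for $g$ of size $j$.*

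*Proof.* See Appendix. □

*Proof of the Locality Theorem 3.1.* Choose $R$ uniformly among the $N$-element subsets of $X$. Grow the tree of $g$ from the empty assignment. At a node $\rho$, apply the first rule that fits.

- If $|\rho|\ge K$, stop.
- If $\rho$ is a certificate of $g$, make it an accepting leaf.
- If $\rho$ has no completion on variables of $R$, make it a rejecting leaf.
- Otherwise choose such a completion, query all its variables, and continue from each resulting assignment.

Suppose that the tree has height $s\ge1$. Then there is a sequence $\tau_1,\beta_1,\dots,\tau_e,\beta_e$ with $\sum_i|\tau_i|=s$, all on variables of $R$. Here $\tau_i$ is a completion of $\beta_1\cup\dots\cup\beta_{i-1}$, and $\beta_i$ is an assignment to the variables of $\tau_i$.

Count such sequences without reference to $R$. There are at most $2^s$ choices of the sizes, so the Completion Lemma 3.3 gives at most $2^s(3L)^s$ sequences. Each involves $s$ distinct variables and lies within $R$ with probability at most $(N/n)^s$. For $A$ large enough we get

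$$\Pr[\text{the tree of $g$ has height } s]\le(6LN/n)^s\le(3^{-k}/2)^s .$$

Hence some tree has height at least $K$ with probability at most $2^K\cdot2\cdot(3^{-k}/2)^K<1/2$.

Let $V(g)$ be the set of variables in the tree of $g$. A tree of height $s$ has fewer than $3^s$ internal nodes, so

$$\mathbb E\,|V(g)|^k\le\sum_{s\ge1}3^{ks}(3^{-k}/2)^s=1 .$$

By convexity $\mathbb E\,|W(g)|^k\le3^k$. By Markov's inequality, item 5 fails with probability at most $1/2$. So we can fix $R$ such that item 5 holds and all heights are less than $K$.

Accepting leaves are now certificates of size less than $K$. Further, a rejecting leaf $\rho$ of $g$ is compatible with no certificate $\sigma$ of $g$ that has size at most $2K$ and lies within $R$. Otherwise $\rho\cup\sigma$ would be a certificate, and $\sigma\setminus\rho$ would contain a completion.

The remaining items follow from these two facts.

1. The output has no certificate, since every assignment of size at most $3K$ extends to an element of $B$.
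2. If $\rho$ does not contain $\nu$, then $\rho$ is compatible with a one-variable assignment that contradicts $\nu$. The latter is a certificate of the input.
3. A certificate of $g'$ or of $g''$ is a certificate of $g'\vee g''$.
4. The union of compatible accepting leaves of $g'$ and $g''$ is a certificate of $g'\wedge g''$ of size less than $2K$. □

## 4. A CSP Without Shortcuts

The construction has the following parameters:

- integers $w\ge1$ and $P>w$;
- distinct primes $q_1,\dots,q_r$;
- *shifts* $s_{i,a}\in\mathbb Z_{q_i}$, for $i\in[1..r]$ and $a\in\mathbb Z_P$.

Put $m_i:=Pq_i$ and $T:=Pq_1\cdots q_r$. So $T$ is the least common multiple of $m_1,\dots,m_r$.

The *sites* of *track* $i$ are the triples $(i,a,x)$ with $a\in\mathbb Z_P$ and $x\in\mathbb Z_{q_i}$. The site of track $i$ at time $t\ge0$ is

$$u_i(t):=\big(i,\ t\bmod P,\ (\lfloor t/P\rfloor+s_{i,\,t\bmod P})\bmod q_i\big).$$

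Every site has this form, and $u_i(t)=u_i(t')$ exactly when $t\equiv t'\pmod{m_i}$.

Let $h:=\lceil\log(2rw)\rceil$. A *label* is a bit string of length $h$. Divide the labels into classes $1,\dots,r$, each with at least $2w$ elements, and fix a label $c^*$.

The variables are the triples $(u,c,v)$, where $u$ is a site, $c$ is a label, and $v$ is a bit string of length less than $h$. The variables with given $u$ and $c$ form the *cell* $(u,c)$. Informally, a cell is in use if a token enters $u$ with the label $c$. Its variables then spell out the next label bit by bit. The value $*$ means "not in use".

The set of variables does not depend on the shifts. Its size is

$$N\le16r^2w^2P(q_1+\dots+q_r).\tag{2}$$

Write $\varepsilon$ for the empty string. For a variable $z=(u_i(t),c,v)$ and a bit $b$, define the *successor*

$$z\cdot b:=\begin{cases}(u_i(t),\,c,\,vb)&\text{if }|v|<h-1,\\ (u_i(t+1),\,vb,\,\varepsilon)&\text{if }|v|=h-1.\end{cases}$$

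**Definition 4.1.** The *track CSP* consists of the following nogoods.

- **Start:** $(u_i(0),c^*,\varepsilon)=*$, for each track $i$.
- **Follow:** $z=b$ together with $z\cdot b=*$, for each variable $z$ and bit $b$.
- **Agree:** $(u,c,v)=0$ together with $(u',c,v)=1$, for all $c$, $v$ and all sites $u\ne u'$.
- **Lap:** $(u_i(m_i-1),c,v)=b$, for all $i$ and $c$, whenever $vb$ is a label of class $i$. □

**Lemma 4.2 (Refutation).** *The track CSP is refuted by $k$-consistency.*

*Proof.* Let $Z$ be the fixpoint of Definition 2.1. Call an assignment *clean* if it contains no element of $Z$. Restrictions of clean assignments are clean. Since $Z$ is a fixpoint, a clean assignment of size at most $r$ has a clean extension to any further variable.

Suppose that the empty assignment is clean. Extend it to the $r$ variables $(u_i(0),c^*,\varepsilon)$. By Start, none of them gets the value $*$.

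Now take any clean assignment to variables $z_i=(u_i(t),c,v)$, $i\in[1..r]$, that avoids $*$. By Agree, all its values equal one bit $b$. For $i=1,\dots,r$ in turn, extend it cleanly to $z_i\cdot b$ and then drop $z_i$. By Follow, we obtain an assignment of the same kind to the $r$ successors.

Repeating this, we reach $t=T-1$ and $|v|=h-1$. The label $vb$ lies in some class $i$. Since $u_i(T-1)=u_i(m_i-1)$, the assignment contains a Lap nogood, a contradiction. □

Next we describe a supply of assignments that avoid all nogoods and postpone this contradiction.

**Definition 4.3.** A *chain* consists of a nonempty set $I$ of tracks, a start time $t_0\ge0$, and distinct labels $c_0,\dots,c_\ell$ with $\ell\ge0$. We require that

$$\text{if } i\in I,\ 1\le j\le\ell \text{ and } m_i\mid t_0+j,\text{ then $c_j$ is not in class } i.\tag{3}$$

The pairs $(c_j,c_{j+1})$ are its *links*, and $t_0+\ell$ is its *end time*. The chain is *full* if $I=[1..r]$. It *owns* the cells $(u_i(t_0+j),c_j)$ with $i\in I$ and $0\le j\le\ell$. Such a cell *points to* $c_{j+1}$ if $j<\ell$, and is *open* if $j=\ell$.

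A *configuration* is a set of chains, no two of which share a label. One of them, the *initial* chain, must be full and have $t_0=0$ and $c_0=c^*$. The *front* of a configuration is the largest end time of a full chain in it. □

A configuration defines an assignment as follows.

- If the cell $(u,c)$ points to $c'$, then $(u,c,v)$ gets the bit $b$ for which $vb$ is a prefix of $c'$. If there is no such bit, it gets $*$.
- The variables of a cell that is not owned get $*$.
- The variables of an open cell are left unassigned.

Let $\mathcal H_t$ consist of all restrictions of the assignments defined by configurations with front at most $t$. These sets are closed under restriction and grow with $t$. The initial chain without links shows that the empty assignment is in $\mathcal H_0$.

**Lemma 4.4 (Safety).** *No element of any $\mathcal H_t$ contains a nogood of the track CSP.*

*Proof.* In an owned cell $(u,c)$ the variable $(u,c,\varepsilon)$ never gets $*$. The cells $(u_i(0),c^*)$ are owned, which settles Start.

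For Follow, suppose that $z=(u,c,v)$ gets the bit $b$. Then its cell points to a label $c'$ with prefix $vb$. If $vb\ne c'$, then $z\cdot b$ gets the next bit of $c'$. If $vb=c'$, then $z\cdot b$ has the form $(u',c',\varepsilon)$ and lies in an owned cell.

For Agree, a label occurs at most once in the configuration. So all pointing cells with that label point to the same label. Finally, Lap is excluded by (3). □

For $t\ge w$, say that a set of variables *covers* $t$ if it has variables at $k$ or more of the sites

$$u_i(t'),\qquad i\in[1..r],\quad t-w\le t'\le t .$$

These sites are distinct, because $P>w$. The following lemma is the heart of the construction.

**Lemma 4.5 (Extension).** *Let $t\le T-2$, let $\alpha\in\mathcal H_t$ have size less than $w$, and let $y$ be a variable of the track CSP outside $\operatorname{dom}\alpha$. Then $\alpha$ has an extension $\beta$ to $y$ for which one of the following holds:*

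1. $\beta\in\mathcal H_t$;
2. *$\beta\in\mathcal H_{t+1}$ and, if $t\ge w$, then $\operatorname{dom}\beta$ covers $t$.*

*Proof.* Take a configuration that witnesses $\alpha\in\mathcal H_t$. We first trim it.

Call a link $(c_j,c_{j+1})$ *used* if $\alpha$ has a variable in an owned cell with the label $c_j$. Replace each chain by its maximal runs of consecutive used links, keeping the times of the labels. Give a run the track $i$ exactly when $\alpha$ has a variable in an owned cell of track $i$ whose label is the source of a link of that run. We make one exception: a run that begins with $c^*$ keeps all tracks. If there is no such run, add the initial chain without links.

The result is a configuration, since distinct maximal runs share no label and (3) is inherited. No cell has become owned. Every owned cell that contains a variable of $\alpha$ is still owned and points to the same label. So the new configuration still yields $\alpha$. Its full chains are parts of old full chains, so its front is at most $t$.

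In addition, it has the following properties.

- **(a)** It has at most $|\alpha|<w$ links.
- **(b)** If a chain is full and not initial, then on every track $\alpha$ has a variable in a pointing cell of that chain.
- **(c)** Fewer than $2w$ labels occur in it or in the variables of $\alpha$. Indeed, each such label is $c^*$, the label of a variable of $\alpha$, or the target of a link.

If the cell of $y$ is not open, give $y$ the value defined by the configuration. Then case 1 holds.

Otherwise the cell of $y$ is an open cell of some chain, with track set $I$ and end time $t'$. There is a track $i$ such that $i\notin I$ or $m_i\nmid t'+1$. This is clear if the chain is not full. If it is full, then $0<t'+1\le t+1<T$, so not all $m_i$ divide $t'+1$.

By (c), class $i$ contains a label $c'$ that occurs neither in the configuration nor in the variables of $\alpha$. Append $c'$ to the chain. Condition (3) is preserved. The newly owned cells have the label $c'$, so they contain no variable of $\alpha$. The cell of $y$ now points to $c'$, and this defines $\beta$.

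The new front is at most $t+1$. It exceeds $t$ only if the chain is full and $t'=t$. Suppose that this is so and that $t\ge w$. By (a), the chain starts after time $t-w$, so it is not initial. By (b), for each track $j$ the assignment $\alpha$ has a variable at a site $u_j(t_j)$ with $t-w<t_j<t$. The variable $y$ lies at a site of time $t$. These are $r+1=k$ distinct sites, so case 2 holds. □

## 5. A Lower Bound on Depth

We now combine the two preceding sections. Take a $k$-refuter of size at most $2^K$ and put $w:=3K$. Choose $P$ and the primes so that the number $N$ of variables of the track CSP is at most $n/(AK\log n)$. Apply the Locality Theorem 3.1 and identify $R$ with the variables of the track CSP. The other variables remain unconstrained.

The trees and this identification are fixed *before* the shifts are chosen.

**Lemma 5.1 (Descent).** *For every choice of the shifts there are non-input gates $G_0,\dots,G_{T-2}$ that lie in this order, with repetitions allowed, on a path leading down from the output, and such that:*

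1. *no gate occurs more than $2K$ times among them;*
2. *$W(G_t)$ covers $t$ whenever $w\le t\le T-2$.*

*Proof.* We walk down the circuit, keeping a gate $g$, a counter $t$ and an assignment $\alpha$. The invariant is that $g$ has the value 1 on the track CSP, that $\alpha$ is a rejecting leaf of $g$, and that $\alpha\in\mathcal H_t$. Initially $g$ is the output, $t=0$ and $\alpha$ is empty. The invariant then holds by the Refutation Lemma 4.2 and item 1 of the Locality Theorem.

The gate $g$ is never an input. Otherwise it would test a nogood of the track CSP, and $\alpha$ would contain this nogood by item 2 of the Locality Theorem. This contradicts the Safety Lemma 4.4.

If $g$ is a disjunction, select a child with the value 1. If it is a conjunction, select both children. Follow the trees of the selected children. Whenever an unassigned variable is queried, extend the current assignment by the Extension Lemma 4.5. If case 1 of that lemma holds, keep $t$. Otherwise put $G_t:=g$ and increase $t$ by one. Stop altogether as soon as $t=T-1$.

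At $g$ we make fewer than $2K$ extensions. The current assignment always has size less than $3K=w$, and its variables lie in $W(g)$. By items 3 and 4 of the Locality Theorem, we reach a rejecting leaf of some selected child. Move to that child and restrict the assignment to that leaf. This restores the invariant.

The walk cannot continue forever and cannot reach an input. So the counter reaches $T-1$, and the recorded gates are as required. □

**Theorem 5.2 (Depth).** *There is a constant $\delta>0$ such that every $k$-refuter of size $S$ has depth at least*

$$\left(\frac{\delta n}{\log^4S\,\log n}\right)^{k-1}.$$

*Proof.* A single input is not a sound circuit, so $S\ge2$ and the depth is at least 1. Put

$$K:=\lceil\log S\rceil,\qquad P:=w+1,\qquad q:=\lfloor\delta_1n/(K^4\log n)\rfloor,$$

where $\delta_1$ is a small constant. If $q=0$, the claim holds for $\delta\le\delta_1/16$.

Otherwise Bertrand's postulate gives primes with $2^{i-1}q<q_i\le2^iq$. By (2) we have $N=O(K^3q)$, which is at most $n/(AK\log n)$ if $\delta_1$ is small enough. By the Descent Lemma 5.1 the depth is at least $(T-1)/(2K)\ge q^{k-1}$. So $\delta:=\delta_1/32$ suffices. □

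The first consequence is that a higher level of consistency does not substantially speed up a lower one.

**Corollary 5.3 (Rounds).** *Fix $k'\ge k$. There are binary CSPs with $n$ three-valued variables that are refuted by $k$-consistency, but on which $k'$-consistency needs $\Omega(n^{k-1}/\log^{5k-4}n)$ rounds to derive the empty assignment.*

*Proof.* Let $D$ be the largest number of rounds needed on a CSP refuted by $k$-consistency. Then $D=O(n^{k-1})$. Unrolling $D$ rounds gives a $k$-refuter of polynomial size and depth $O(D\log n)$. Apply the Depth Theorem 5.2. □

**Corollary 5.4 (Trade-off).** *For every constant $a\ge1$ there is a family of monotone functions of $m$ inputs that has monotone circuits of polynomial size, while its monotone circuits of depth at most $m^a$ have size $2^{\Omega(m^{1/10})}$.*

*Proof.* Take $k>10a+1$ and the function "$k$-consistency refutes $\mathcal P$". It has $m=\Theta(n^2)$ inputs and is computed by the circuit of Note 2.4(2). A circuit for it of size at most $2^{n^{1/5}}$ has depth at least $(\delta n^{1/5}/\log n)^{k-1}$. This exceeds $m^a$ for large $n$. □

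## 6. A Lower Bound on Size

So far the shifts have played no role. We now choose them at random, so that the gates $G_t$ are spread out along the circuit.

**Theorem 6.1 (Size).** *Every $k$-refuter has size $\Omega\big((n/\log^6n)^{2k-1}\big)$.*

*Proof.* We may assume that $n$ is large and that the size $S$ is at most $n^{2k}$. Put

$$K:=\lceil3k\log n\rceil,\qquad w:=3K,\qquad P:=K(w+1),\qquad q:=\lfloor\delta_2n/\log^6n\rfloor .$$

Take primes with $2^{i-1}q<q_i\le2^iq$. By (2) we have $N=O(q\log^4n)$. So the setting of Section 5 applies if the constant $\delta_2$ is small enough. Put $M:=q_1\cdots q_r$. Then $q^{k-1}<M\le n^{k-1}$ and $T=PM$.

*Step 1: dividing the circuit.* Give each gate $g$ the weight $|W(g)|^k$. Scan the gates in order and add up their weights. Whenever a gate makes the sum exceed $q^k/2$, call it a *separator* and reset the sum to zero. By item 5 of the Locality Theorem, the number of separators is at most

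$$4\cdot3^kS/q^k.\tag{4}$$

The remaining gates form at most $S$ maximal intervals, which we call *segments*. Each segment has weight at most $q^k/2$.

*Step 2: dividing time.* For $0\le p\le M-2$, let *period* $p$ be the interval $[pP..(p+1)P-1]$. Its *checkpoints* are the $K$ times

$$t=pP+j(w+1)-1,\qquad j\in[1..K].$$

The corresponding intervals $[t-w..t]$ partition the period, and every checkpoint satisfies $w\le t\le T-2$. A segment *serves* a checkpoint $t$ if $W(g)$ covers $t$ for some gate $g$ of the segment.

*Step 3: choosing the shifts.* Choose all shifts independently and uniformly. Fix a checkpoint $t$. A site $(i,a,x)$ equals $u_i(t')$ for some $t'\in[t-w..t]$ only if $a$ is the residue modulo $P$ of such a $t'$ and $s_{i,a}$ takes one particular value. Two distinct sites with the same $i$ and $a$ cannot both have this property. So $k$ given distinct sites all have it with probability at most $q^{-k}$.

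Consequently $W(g)$ covers $t$ with probability at most $|W(g)|^k/q^k$. A given segment therefore serves $t$ with probability at most $1/2$.

This event depends only on the shifts $s_{i,a}$ for which $a$ is a residue of a time in $[t-w..t]$. For the $K$ checkpoints of one period these sets of shifts are disjoint. So a given segment serves all checkpoints of a given period with probability at most $2^{-K}$. Since

$$S\cdot M\cdot2^{-K}\le n^{2k}\,n^{k-1}\,n^{-3k}<1,$$

we can fix the shifts so that no segment serves all checkpoints of any period.

*Step 4: counting.* Apply the Descent Lemma 5.1 with these shifts. The position of $G_t$ in the circuit does not increase with $t$. Let $J_p$ be the smallest interval of gates that contains $G_t$ for all checkpoints $t$ of period $p$. By item 2 of that lemma and Step 3, $J_p$ does not lie within a segment. So it contains a separator.

No separator $g$ belongs to three of these intervals. Indeed, suppose that $g\in J_p\cap J_{p''}$ and $p<p'<p''$. Then $G_t=g$ for all $P$ times $t$ of period $p'$. As $P>2K$, this contradicts item 1 of the Descent Lemma.

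There are $M-1\ge q^{k-1}$ periods. By (4) we get $q^{k-1}\le8\cdot3^kS/q^k$, that is,

$$S\ge\frac{q^{2k-1}}{8\cdot3^k}.\qquad\square$$

We can now return to the question of Section 1.

**Corollary 6.2 (Path Consistency).** *Suppose that a* **for** *loop of the kind described in Note 2.3 enforces path consistency on all binary CSPs with $n$ three-valued variables. Then it applies $\Omega(n^5/\log^{30}n)$ functions.*

*Proof.* With $O(n^2)$ further functions we can test whether some constraint has become empty. By Note 2.3 this yields a 3-refuter. Apply the Size Theorem 6.1. □

In particular, consider any presentation of path consistency by a sequence of semi-commuting closures, as required by the Simple Iteration algorithm of Apt [2000]. If the sequence depends only on $n$ and meets the conditions of Note 2.3, then it is as long as the schedule of `PC-1`, up to a polylogarithmic factor. This holds however many auxiliary components are introduced.

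## 7. Conclusions

The table summarizes the cost of detecting the failures found by local consistency in binary CSPs with three values. Polylogarithmic factors are omitted. The last two columns give matching upper and lower bounds.

| Local consistency notion | **while** loop (upper bound) | Size of a monotone circuit | Depth at polynomial size |
|---|---|---|---|
| path consistency | $n^3$ | $n^5$ | $n^2$ |
| $k$-consistency, $k\ge3$ | $n^k$ | $n^{2k-1}$ | $n^{k-1}$ |

The lower bounds hold for all larger domains as well, since the additional values can be forbidden. By Note 2.4(3) they fail for two values.

The test "has this constraint changed?" thus saves a factor of about $n^{k-1}$. No ordering of the functions and no monotone auxiliary computation can replace it in a schedule that depends only on $n$.

Two questions remain. We have not determined the polylogarithmic factors. Also, for a growing domain size $d$ plain repetition costs $O((nd)^{2k-1})$, and our argument does not show that this dependence on $d$ is necessary.

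## Appendix

We use the following theorem. It originates with Alweiss et al. [2021] and was sharpened by Rao [2020]. The form below is that of Bell, Chueluecha and Warnke [2021]; the case $j=1$ is elementary.

**Theorem (Spread Families).** *There is an absolute constant $C\ge1$ with the following property. Let $0<p,\eta\le1/2$, let $j\ge1$, and let $x\ge Cp^{-1}\log(j/\eta)$. Let $\mathcal F$ be a family of at least $x^j$ sets of size $j$ such that each nonempty set $Y$ is contained in at most $x^{j-|Y|}$ of them. Form a set $U$ by including each element independently with probability $p$. Then $U$ contains a member of $\mathcal F$ with probability greater than $1-\eta$.*

*Proof of the Completion Lemma 3.3.* Put $x:=3C\log(2K/\eta)$ and $L:=3x$. Then $L=O(K\log n)$. Suppose that $\rho$ has more than $L^j$ completions for $g$ of size $j$. Necessarily $1\le j\le2K$.

A random total assignment contains each of them with probability $3^{-j}$. So some total assignment $\omega_0$ contains more than $x^j$ of them. These completions have distinct domains. Let $\mathcal F$ be the family of these domains.

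Choose $Y$ maximal among the sets of size less than $j$ that are contained in at least $x^{j-|Y|}$ members of $\mathcal F$. The empty set qualifies, so $Y$ exists. By maximality, the family

$$\mathcal F':=\{F\setminus Y\mid Y\subseteq F\in\mathcal F\}$$

satisfies the assumptions of the theorem, with $p=1/3$ and set size $j-|Y|$.

For a uniformly random total assignment $\omega$, let $U$ be the set of variables on which $\omega$ agrees with $\omega_0$. Each variable lies in $U$ independently with probability $1/3$. So the set of those $\omega$ for which $U$ contains no member of $\mathcal F'$ has measure less than $\eta$.

Let $\sigma$ be the union of $\rho$ and the restriction of $\omega_0$ to $Y$. Its size is less than $3K$. Suppose that $\omega\in B$ extends $\sigma$ and that $U$ contains a member of $\mathcal F'$. Then $\omega$ contains $\rho\cup\tau$ for some completion $\tau$, and hence $g(\omega)=1$.

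Therefore the set (1) for $g$ and $\sigma$ has measure less than $\eta$. By the construction of $B$ it is empty, so $\sigma$ is a certificate of $g$. But the restriction of $\omega_0$ to $Y$ is a proper part of a completion. This contradicts the minimality of completions. □
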